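# Spatially Coupled Sparse Regression without a Prior: Stepwise Decoding and Threshold Saturation at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the support of an $L$-sparse signal of length $N$ from $n$ linear measurements in Gaussian noise, when $L\to\infty$, $L=o(N)$, and the rate $L\ln(N/L)/n$ tends to a constant $R>0$. The non-zero entries are arbitrary unknown vectors of fixed dimension, and the noise covariance is also unknown. For any fixed rate margin, we give one random spatially coupled design and one polynomial-time decoder, a form of stepwise regression, with the following high-probability guarantee for each signal. If some design of the same power and some decoder locate all but $o(L)$ entries at a rate exceeding $R$ by more than the margin, then ours does so at rate $R$. The competitor may know the amplitudes and use unlimited computation. When $L=N^{o(1)}$, recovery is exact up to the multiple-access capacity of the signal, less the margin. Above capacity, the decoder finds all but $o(L)$ entries outside an explicit *core* of the support. Up to an arbitrarily small change of rate, no decoder for an i.i.d. Gaussian design finds more than $o(L)$ entries inside the core.

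## I. Introduction

Let $\beta\in\mathbb R^{N\times d}$ have rows $\beta_j^\top$, of which exactly $L$ are non-zero. Their indices form the support $S^*$. The task is to find $S^*$ from
$$y=A\beta+w, \tag{1}$$
where the $n$ rows of $w$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The $n\times N$ design matrix may be chosen freely, subject to the power constraint
$$\mathbb E\|A\|^2\le nN. \tag{2}$$
We write $N=ML$ with $M$ an integer, and call $L\ln M/n$ the rate.

For $d=1$, this is variable selection in sparse linear regression. For general $d$, it is the multiple measurement vector problem. Equivalently, a receiver with $d$ antennas must identify $L$ active users whose fading vectors it does not know.

For $T\subseteq S^*$, put
$$X(T)=\sum_{j\in T}\beta_j\beta_j^\top,\qquad \mathcal I(T)=\tfrac12\ln\det\big(I+\Sigma^{-1}X(T)\big),$$
and define the capacity of the signal by
$$\mathcal C(\beta)=\min_{\emptyset\ne T\subseteq S^*}\frac{L\,\mathcal I(T)}{|T|}. \tag{3}$$
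Jin, Kim and Rao [2] viewed the non-zero entries as the senders of a multiple-access channel. They proved that (3) is the supremum of the rates of reliable recovery when $L$ is fixed and $d=1$. Jin and Rao [3] treated $d>1$. The decoders in these papers search over all supports, and [2] closes by asking for practical schemes and for tight conditions when $L$ grows.

For growing $L$ and i.i.d. Gaussian designs, sharp thresholds are known for special classes of amplitudes, again with exhaustive search [4], [5]. Approximate message passing (AMP), analyzed at sublinear sparsity in [6], falls short of them. With $d=1$, equal amplitudes and $\mathrm{snr}=\|\beta\|^2/\Sigma$, its state evolution stalls at rate $\mathrm{snr}/(2(1+\mathrm{snr}))$, whereas $\mathcal C(\beta)=\frac12\ln(1+\mathrm{snr})$. There is evidence that such gaps are inherent to i.i.d. designs [7].

When the amplitudes are *known*, a better design closes the gap. Sparse regression codes (SPARCs) reach capacity through power allocation [8] or through spatial coupling [9]. Hsieh, Rush and Venkataramanan [1] reduced the state evolution of a SPARC with any base matrix to a threshold rule, and showed that a band matrix drives this rule to capacity. They proved in [10] that AMP follows the prediction. Coupling has been used similarly for compressed sensing at linear sparsity [11], [12], many-user fading channels [13], and group testing [14]. All of these decoders are built from a known signal model.

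This paper shows that no model of the amplitudes is needed. They may be any vectors, with unbounded dynamic range, and neither the design nor the decoder depends on them. The result is an analogue for sparse regression of the universality of coupled LDPC codes [15].

Throughout, the *large system limit* means that $L,M,n\to\infty$ with $L\ln M/n\to R\in(0,\infty)$, while $d$ and the base matrix stay fixed.

### A. Structure of the paper and main contributions

Sections II and III describe the design and the decoder. Section IV contains the main result, Theorem 1, whose proof has two parts.

- Proposition 1 shows that, for any base matrix with positive entries, stepwise regression stops at an approximate fixed point of a set-valued extension of the recursion in [1]. The proof does not track individual iterations, so their number may grow with $L$.
- Proposition 2 shows that, for a band matrix, every such fixed point leaves only the core undecoded. The core is the smallest minimizer of a submodular function, and it is empty up to rate $\mathcal C(\beta)$.

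Section V proves two converses, one for all designs and a stronger one for i.i.d. designs. It also shows that power allocation cannot take the place of coupling.

The guarantees hold for each fixed signal, with high probability over the design and the noise. We do not treat rates tending to infinity or growing $d$. Exact recovery is proved only when $L$ is at most a small power of $M$. Running time is counted in operations on real numbers.

*Notation.* We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\preceq$ for the semidefinite order. All constants, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform in $\beta$ and $\Sigma$.

## II. Spatially coupled construction

A *base matrix* is an $L_R\times L_C$ matrix $W$ with positive entries whose average is $1$. Split the rows of $A$ into $L_R$ blocks of $M_R=n/L_R$ rows each, and write $y_r,w_r$ for the corresponding blocks of $y,w$. Give each column $j$ an independent uniform label $\mathsf c(j)\in[L_C]$, and let $\mathsf C(c)=\{j:\mathsf c(j)=c\}$. The part of column $j$ in row block $r$ is
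$$\sqrt{W_{r\mathsf c(j)}}\;g_{rj},\qquad g_{rj}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_{M_R}).$$
Then (2) holds with equality.

**Definition 1.** For an integer $\omega\ge2$, the *band matrix of width* $\omega$ has $L_C=\omega^2$, $L_R=\omega^2+\omega-1$, and
$$W_{rc}=\frac1\omega+\Big(1-\frac1\omega\Big)\frac{L_R}{\omega}\,\mathbb 1\{c\le r\le c+\omega-1\}. \tag{4}$$

Every column of this matrix has average $1$, and $(1-1/\omega)L_R/L_C\le1$.

**Remark 1.** This is the $(\omega,\Lambda)$ matrix of [1] with $\Lambda=\omega^2$, plus a small positive background as in [10]. The random labels give each column block a representative sample of the amplitudes.

## III. Stepwise decoder

For $S\subseteq[N]$, let $P_{r,S}$ be the orthogonal projection onto the span of $\{g_{rj}:j\in S\}$, and let $P^\perp_{r,S}=I-P_{r,S}$. Define
$$Q_r(S)=y_r^\top P_{r,S}^\perp\,y_r,\qquad \Phi(S)=\frac{M_R}2\sum_{r=1}^{L_R}\ln\det Q_r(S).$$
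Given $\epsilon>0$, set $\lambda_-=(1+\epsilon)\ln M$ and $\lambda_+=(1+2\epsilon)\ln M$. The decoder starts from $S=\emptyset$ and repeatedly applies the first of these rules that is available.

1. If some $j\in S$ has $\Phi(S\setminus j)-\Phi(S)\le\lambda_-$, delete one such $j$.
2. If some $j\notin S$ has $\Phi(S)-\Phi(S\cup j)>\lambda_+$, add one such $j$.
3. Stop and output $\widehat S=S$.

As a safeguard, it also stops when $|S|=2L$ or after $L^{d+2}$ moves. Each move solves $O(N)$ least-squares problems, so the running time is polynomial in $N$.

*Interpretation of the decoder.* Up to a constant, $-\Phi(S)$ is the maximized Gaussian log-likelihood when each row block has its own regression coefficients and its own residual covariance. Row blocks that have been cleared of interference therefore receive more weight automatically. The procedure is Efroymson's stepwise regression [16], with a penalty of the risk-inflation type [18]. The use of deletions to limit false selections is familiar from Zhang's analysis [17].

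## IV. Performance of the stepwise decoder

Adding $j$ to $T$ increases $\mathcal I$ by $\frac12\ln\big(1+\beta_j^\top(\Sigma+X(T))^{-1}\beta_j\big)$, which decreases as $T$ grows. Hence $\mathcal I$ is submodular, and the minimizers in the next definition are closed under intersection.

**Definition 2.** The *core* $V_R$ is the smallest minimizer of $\mathcal I(T)-R|T|/L$ over $T\subseteq S^*$.

The core is empty if and only if $R\le\mathcal C(\beta)$. Its complement corresponds to the maximum decodable subset of users of Motahari and Khandani [19].

**Theorem 1.** Fix $d$ and $0<R<R'$. Use the band matrix of any fixed width
$$\omega>\frac{8e^{2R'}}{R'-R}, \tag{5}$$
and the stepwise decoder with $\epsilon=(R'/R-1)/4$. In the large system limit at rate $R$, the following hold for every $\beta$ and $\Sigma$.

1. For each $\eta>0$ there is $c_0>0$ such that, with probability at least $1-e^{-c_0L}$,
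$$|\widehat S\setminus S^*|\le\eta L\qquad\text{and}\qquad|S^*\setminus(\widehat S\cup V_{R'})|\le\eta L.$$
2. There is $\theta>0$, depending only on $\epsilon$, such that if $\mathcal C(\beta)\ge R'$ and $L\le M^\theta$, then $\mathbb P(\widehat S=S^*)\to1$.

**Remark 2.** Part 1 needs no relation between the growth of $L$ and that of $M$. The condition $L\le M^\theta$ in part 2 holds eventually whenever $L=N^{o(1)}$.

The proof occupies the next three subsections.

### A. Asymptotic state evolution

In this subsection, $W$ is any base matrix and $\epsilon>0$ is arbitrary. Put $\rho=2R(1+3\epsilon)$. Given positive definite $d\times d$ matrices $\phi_1,\dots,\phi_{L_R}$, define
$$\nu_c=\frac1{L_R}\sum_rW_{rc}\,\phi_r^{-1},\qquad U_c=\{j\in S^*:L\,\beta_j^\top\nu_c\beta_j\le\rho\},\qquad U=\bigcup_cU_c. \tag{6}$$
Thus $U_c$ contains the entries, of any label, that would be too weak to detect if they were placed in column block $c$.

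**Definition 3.** The family $(\phi_r)$ is an *$\eta$-fixed point* if, for all $r$,
$$\phi_r\preceq\Sigma+\frac1{L_C}\sum_cW_{rc}\,X(U_c)+\eta\,\big(\Sigma+X(U)\big). \tag{7}$$

For $d=1$ and equal amplitudes, each $U_c$ is $S^*$ or $\emptyset$. With $\epsilon=\eta=0$ and equality in (7), we recover the fixed points of [1, Lemma 1].

For $S\subseteq[N]$, the covariance of the noise plus the undetected entries in row block $r$ is
$$\phi_r(S)=\Sigma+\sum_{j\in S^*\setminus S}W_{r\mathsf c(j)}\beta_j\beta_j^\top.$$

**Proposition 1.** For each $\eta>0$ there is $c_0>0$ such that, in the large system limit, the following holds with probability at least $1-e^{-c_0L}$. The decoder stops by rule 3 after $O(L^{d+1}\ln L)$ moves, the family $(\phi_r(\widehat S))$ is an $\eta$-fixed point, and
$$|\widehat S\setminus S^*|\le\eta L,\qquad|S^*\setminus(\widehat S\cup U)|\le\eta L.$$

**Remark 3.** The support has only $2^L=e^{o(n)}$ subsets. A union bound can therefore cover every order in which true entries might be found. False entries are much more numerous, and the deletion rule is what keeps them under control.

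We first prove two lemmas. Let $\gamma,\kappa,\delta\in(0,\frac12)$ be constants, $f=\lceil\delta L\rceil$, and $\mathcal S=\{S:|S\setminus S^*|\le f\}$. We use two standard bounds.

- The singular values of an $m\times p$ standard Gaussian matrix, $p\le m$, lie in $\sqrt m\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$ [20].
- A chi-squared variable satisfies [21]
$$\mathbb P\big(\chi_m^2>m+2\sqrt{mt}+2t\big)\le e^{-t},\qquad \mathbb P\big(\chi_m^2<m-2\sqrt{mt}\big)\le e^{-t}. \tag{8}$$

**Lemma 1.** If $\delta<\kappa^2/(64RL_R)$, then the following events hold together with probability at least $1-e^{-c_0L}$, for some $c_0>0$.

- **(E1)** For all $r$ and $S\in\mathcal S$, the vectors $g_{rj}$, $j\in S\cup S^*$, together with the $d$ columns of $w_r\Sigma^{-1/2}$, have a Gram matrix with spectrum in $M_R[1-\kappa,1+\kappa]$.
- **(E2)** For all $S$ with $|S\setminus S^*|=f$,
$$\sum_r\big\|(P_{r,S}-P_{r,S\cap S^*})\,y_r\,\phi_r(S)^{-1/2}\big\|^2\le(2+\epsilon)f\ln M.$$
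- **(E3)** For all $c$, and all sets $T=\{j\in S^*:\beta_j^\top B_1\beta_j\le t_1,\ \beta_j^\top B_2\beta_j>t_2\}$ with $B_1,B_2\in\mathbb R^{d\times d}$ and $t_1,t_2\in\mathbb R$,
$$|T\cap\mathsf C(c)|\le|T|/L_C+\gamma L.$$

*Proof.* Since $M\to\infty$,
$$\ln|\mathcal S|\le L\ln2+f\ln(eN/f)=(1+o(1))f\ln M=(\delta R+o(1))n.$$

For fixed $r$ and $S$, (E1) concerns $o(M_R)$ independent standard Gaussian vectors. Taking $t=\kappa\sqrt{M_R}/4$, it fails with probability at most $2e^{-\kappa^2n/(32L_R)}$. This survives the union bound by the choice of $\delta$.

For (E2), fix $S$ and condition on the labels. The projection annihilates the contribution of $S\cap S^*$ to $y_r$. The remainder of $y_r$ has i.i.d. $\mathcal N(0,\phi_r(S))$ rows and is independent of the columns in $S$. The sum is therefore chi-squared with $L_Rdf=o(f\ln M)$ degrees of freedom. Apply (8) with $t=(1+\epsilon/4)f\ln M$ and take a union bound.

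Each set in (E3) is cut from the $L$ points $\beta_j\beta_j^\top\in\mathbb R^{d^2}$ by two half-spaces. By the Sauer–Shelah lemma there are at most $(L+1)^{2(d^2+1)}$ such sets. For each set and each $c$, Hoeffding's inequality bounds the failure probability by $e^{-2\gamma^2L}$. ∎

We will often use the following consequence of (E1). If some of its vectors are projected orthogonally to the span of some others, their Gram matrix still has spectrum in $M_R[1-\kappa,1+\kappa]$. Indeed, this Gram matrix is a Schur complement, so its inverse is a principal submatrix of an inverse Gram matrix.

**Lemma 2.** Assume (E1). Let $S\in\mathcal S$ and $\phi_r=\phi_r(S)$. Then
$$(1-\kappa)\phi_r\preceq Q_r(S)/M_R\preceq(1+\kappa)\phi_r, \tag{9}$$
$$\sum_{j\in S\setminus S^*}\big[\Phi(S\setminus j)-\Phi(S)\big]\le\frac{1+\kappa}{2(1-\kappa)^2}\sum_r\big\|(P_{r,S}-P_{r,S\cap S^*})y_r\phi_r^{-1/2}\big\|^2, \tag{10}$$
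and, for $j\in S^*\setminus S$,
$$\Phi(S)-\Phi(S\cup j)\ge\frac1{2M_R(1+\kappa)^2}\sum_r\big\|g_{rj}^\top P_{r,S}^\perp\,y_r\phi_r^{-1/2}\big\|^2. \tag{11}$$

*Proof.* Let $G_r$ have the columns $g_{rj}$, $j\in S^*\setminus S$, followed by those of $w_r\Sigma^{-1/2}$. Let $b_r$ have the rows $\sqrt{W_{r\mathsf c(j)}}\,\beta_j^\top$, $j\in S^*\setminus S$, followed by those of $\Sigma^{1/2}$. Put $\Gamma_r=G_r^\top P^\perp_{r,S}G_r/M_R$. Then
$$P_{r,S}^\perp y_r=P_{r,S}^\perp G_rb_r,\qquad b_r^\top b_r=\phi_r,\qquad(1-\kappa)I\preceq\Gamma_r\preceq(1+\kappa)I. \tag{12}$$
Since $Q_r(S)=M_R\,b_r^\top\Gamma_rb_r$, we obtain (9).

For $j\in S\setminus S^*$, let $e_j$ be the unit vector along $P^\perp_{r,S\setminus j}g_{rj}$. Deleting $j$ adds $y_r^\top e_je_j^\top y_r$ to $Q_r$. By (9) and $\ln(1+x)\le x$, this increases $\ln\det Q_r$ by at most
$$\frac{\|e_j^\top y_r\phi_r^{-1/2}\|^2}{M_R(1-\kappa)}.$$
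The $e_j$ are normalized members of the basis dual to $(g_{rj})_{j\in S}$. The Gram matrix of a dual basis is the inverse of the original one, so the Gram matrix of the $e_j$ has eigenvalues at most $(1+\kappa)/(1-\kappa)$. The $e_j$ also lie in the range of $P_{r,S}-P_{r,S\cap S^*}$. Hence
$$\sum_{j\in S\setminus S^*}e_je_j^\top\preceq\frac{1+\kappa}{1-\kappa}\,(P_{r,S}-P_{r,S\cap S^*}),$$
which gives (10).

Adding $j\in S^*\setminus S$ subtracts $uu^\top/\|P^\perp_{r,S}g_{rj}\|^2$ from $Q_r$, where $u=y_r^\top P^\perp_{r,S}g_{rj}$. Now (11) follows from $-\ln(1-x)\ge x$, the bound $\|P^\perp_{r,S}g_{rj}\|^2\le M_R(1+\kappa)$, and (9). ∎

*Proof of Proposition 1.* We choose $\gamma$, then $\kappa$, then $\delta$ sufficiently small, with $\delta<\eta$, and work on (E1)–(E3). Write $E(S)=\Sigma+X(S^*\setminus S)$. Since $W_{\min}\le1\le W_{\max}$,
$$W_{\min}E(S)\preceq\phi_r(S)\preceq W_{\max}E(S). \tag{13}$$

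*1) The decoder stays in $\mathcal S$.* Suppose that $|S\setminus S^*|=f$. By (10) and (E2), the average cost of deleting a false index is at most
$$\frac{(1+\kappa)(1+\epsilon/2)}{(1-\kappa)^2}\ln M,$$
which is below $\lambda_-$ for small $\kappa$. Rule 1 is then available, so the next move is not an addition. The number of false indices therefore never exceeds $f\le\eta L$. In particular, $|S|<2L$ throughout.

*2) The decoder stops by rule 3.* Let $\Psi(S)=\Phi(S)+\lambda_-|S|$. Deletions do not increase $\Psi$, and each addition lowers it by more than $\epsilon\ln M$. By (9) and (13),
$$\Psi(S)=\frac{nd}2\ln M_R+\frac n2\ln\det E(S)+O(n).$$
Stack the non-zero rows of $\beta$ on $\Sigma^{1/2}$ to form an $(L+d)\times d$ matrix. By the Cauchy–Binet formula, $\det E(S)$ is a sum of some of its squared $d\times d$ minors. There are at most $(L+d)^d$ minors, and the sum is within a factor $(L+d)^d$ of its largest term.

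Thus the values of $\Psi$ on $\mathcal S$ lie in at most $(L+d)^d$ intervals of length $O(n\ln L)$. Each interval contains $O(n\ln L/\ln M)=O(L\ln L)$ of the values reached just after an addition. Deletions are no more numerous than additions. Hence there are $O(L^{d+1}\ln L)$ moves, and neither safeguard is reached.

*3) Few detectable entries are missed.* From now on $S=\widehat S$, $\phi_r=\phi_r(S)$ and $E=E(S)$. Let
$$H=\{j\in S^*\setminus S:\ j\notin U_{\mathsf c(j)}\},\qquad s=\sum_{j\in H}\beta_j^\top\nu_{\mathsf c(j)}\beta_j\ \ge\ \rho|H|/L.$$
The matrix $O_r=b_r\phi_r^{-1/2}$ has orthonormal columns, so $\|\Gamma_rO_r-O_r\|\le\kappa\sqrt d$. Its rows indexed by $H$ satisfy $L_R^{-1}\sum_r\|(O_r)_H\|^2=s$. By (12), the vector inside the norm in (11) is $M_R$ times row $j$ of $\Gamma_rO_r$.

No addition is available, so summing (11) over $H$ gives
$$\frac1{L_R}\sum_r\|(\Gamma_rO_r)_H\|^2\le(1+\kappa)^2\,\frac{2\lambda_+|H|}n.$$
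By the triangle inequality and $|H|\le sL/\rho$,
$$\sqrt s\le(1+\kappa+o(1))\sqrt{\frac{1+2\epsilon}{1+3\epsilon}}\,\sqrt s+\kappa\sqrt d.$$
For small $\kappa$ this forces $s\le\gamma$. Since $S^*\setminus(S\cup U)\subseteq H$, that set has at most $\gamma L/\rho\le\eta L$ elements.

*4) The fixed-point inequality.* Fix $c$ and $u\in\mathbb R^d$. For $j\in U_c$, the Cauchy–Schwarz inequality gives $(u^\top\beta_j)^2\le t_0$, where $t_0=\rho\,u^\top\nu_c^{-1}u/L$. Apply (E3) to $\{j\in U_c:(u^\top\beta_j)^2>t\}$ and integrate over $t\in[0,t_0]$. As $u$ is arbitrary, this yields
$$X(U_c\cap\mathsf C(c))\preceq X(U_c)/L_C+\gamma\rho\,\nu_c^{-1}.$$
Cauchy–Schwarz also gives $X(H\cap\mathsf C(c))\preceq s\,\nu_c^{-1}$, and (13) gives $\nu_c^{-1}\preceq(W_{\max}/W_{\min})E$. Every missed index with label $c$ lies in $U_c$ or in $H$. Hence, with $\gamma'=\gamma(1+\rho)W_{\max}/W_{\min}$,
$$X\big((S^*\setminus S)\cap\mathsf C(c)\big)\preceq X(U_c)/L_C+\gamma'E. \tag{14}$$
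Take $\gamma$ so small that $2L_CW_{\max}\gamma'\le\min(\eta,1)$. Summing (14) over $c$ shows that $E\preceq2(\Sigma+X(U))$. Summing it with the weights $W_{rc}$ then gives (7). ∎

### B. Asymptotic state evolution analysis

**Proposition 2.** With the base matrix and parameters of Theorem 1, every $\eta$-fixed point with $\eta\le1/\omega$ satisfies $U\subseteq V_{R'}$.

**Remark 4.** The proof combines the Riemann sum of [1, Proposition 1] with the shift argument of the potential function method [22]. Here the sets $U_c$ need not be nested and the $\phi_r$ need not be comparable. We restore monotonicity by charging each undecoded entry to the first column block in which it is undetectable.

*Proof.* Put $V=V_{R'}$ and $T=U\setminus V$, and let
$$K=\Sigma+X(U),\qquad K_0=\Sigma+X(U\cap V).$$
Let $T_c=T\cap(U_1\cup\dots\cup U_c)$, with $T_c=\emptyset$ for $c\le0$ and $T_c=T$ for $c\ge L_C$. For $0\le r\le L_R$, define
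$$\bar\phi_r=K_0+\frac2\omega K+\frac1\omega\sum_{c=r-\omega+1}^rX(T_c).$$
We have $U_c\subseteq(U\cap V)\cup T_c$ and $(1-1/\omega)L_R/L_C\le1$. The background in (4) and the error term in (7) each contribute at most $K/\omega$. Therefore $\phi_r\preceq\bar\phi_r$ for $r\ge1$. The increments are
$$\bar\phi_r-\bar\phi_{r-1}=\frac1\omega X(T_r\setminus T_{r-\omega})\preceq\frac1\omega K. \tag{15}$$

Every $j\in T_c\setminus T_{c-1}$ belongs to $U_c$. By (4) and (6),
$$\frac\rho L\ge\Big(1-\frac1\omega\Big)\frac1\omega\sum_{r=c}^{c+\omega-1}\beta_j^\top\bar\phi_r^{-1}\beta_j.$$
Sum over $j\in T$ and exchange the order of summation. With $q=|T|/L\in[0,1]$, we get
$$\rho q\ge\Big(1-\frac1\omega\Big)\sum_{r=1}^{L_R}\operatorname{tr}\big[\bar\phi_r^{-1}(\bar\phi_r-\bar\phi_{r-1})\big]. \tag{16}$$

Let $\psi_r=\bar\phi_r+K/\omega$. By (15), $\bar\phi_r\preceq\psi_{r-1}$. Concavity of $\ln\det$ then gives
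$$\operatorname{tr}\big[\bar\phi_r^{-1}(\bar\phi_r-\bar\phi_{r-1})\big]\ge\operatorname{tr}\big[\psi_{r-1}^{-1}(\psi_r-\psi_{r-1})\big]\ge\ln\det\psi_r-\ln\det\psi_{r-1}.$$
The right side telescopes, with $\psi_0=K_0+3K/\omega$ and $\psi_{L_R}=(1+3/\omega)K$. Write the eigenvalues of $K^{-1}K_0$ as $e^{-x_1},\dots,e^{-x_d}$, where $x_i\ge0$. The sum in (16) is then at least $\sum_ih(x_i)$, where
$$h(x)=\ln\frac{1+3/\omega}{e^{-x}+3/\omega}.$$

By submodularity and the minimizing property of $V$,
$$\sum_ix_i=2\big[\mathcal I(U)-\mathcal I(U\cap V)\big]\ge2\big[\mathcal I(U\cup V)-\mathcal I(V)\big]\ge2R'q.$$
The function $h$ is increasing and concave with $h(0)=0$, and hence subadditive. So $\sum_ih(x_i)\ge h(2R'q)\ge q\,h(2R')$. Also $2R'-3e^{2R'}/\omega\le h(2R')\le2R'\le e^{2R'}$. Substituting in (16),
$$\rho q\ge\Big(2R'-\frac{4e^{2R'}}\omega\Big)q.$$
Since $\rho=2R'-(R'-R)/2$, condition (5) makes the bracket larger than $\rho$. Hence $q=0$. ∎

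Propositions 1 and 2, applied with $\min(\eta,1/\omega)$ in place of $\eta$, prove part 1 of Theorem 1.

### C. Exact recovery

*Proof of Theorem 1, part 2.* Replacing $y$ by $y\Sigma^{-1/2}$ does not change the decoder, so assume $\Sigma=I$. We work on the events in the proof of Proposition 1, where $\eta$ and $\kappa$ may be taken as small as we wish.

Let $S=\widehat S$. Since $V_{R'}=\emptyset$, Proposition 2 gives $U=\emptyset$, and so $I\preceq\phi_r(S)\preceq(1+\eta)I$. Put
$$F=S\setminus S^*,\qquad D=S^*\setminus S,\qquad S^-=S\cap S^*,\qquad S^+=S\cup S^*.$$
For $S_1\subseteq S_2$, let $\Delta(S_1,S_2)=\sum_r\|(P_{r,S_2}-P_{r,S_1})y_r\|^2$. We bound four such increments.

*1) Bounds from the stopping rule.* No deletion is available, so (10) gives
$$\Delta(S^-,S)\ge\frac{(1-\kappa)^2}{1+\kappa}(2+2\epsilon)|F|\ln M. \tag{17}$$
The vectors $P^\perp_{r,S}g_{rj}$, $j\in D$, span the range of $P_{r,S^+}-P_{r,S}$, and their Gram matrix is at least $(1-\kappa)M_RI$. No addition is available, so summing (11) over $D$ gives
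$$\Delta(S,S^+)\le\frac{(1+\kappa)^2(1+\eta)}{1-\kappa}(2+4\epsilon)|D|\ln M. \tag{18}$$

*2) Bounds from the noise.* For a fixed $F$ of size $i\in[f]$, the variable $\Delta(S^*,S^*\cup F)$ is chi-squared with $L_Rdi$ degrees of freedom. There are at most $N^i\le M^{(1+\theta)i}$ such sets. Apply (8) with $t=(1+2\theta)i\ln M$ and take $\theta\le\epsilon/5$. Outside an event of probability $O(M^{-\theta})$,
$$\Delta(S^*,S^+)\le(2+\epsilon)|F|\ln M. \tag{19}$$

There are at most $L^i\le M^{\theta i}$ sets $D$ of size $i$. The same argument with $t=2\theta i\ln M$ shows that, outside an event of probability $O(M^{-\theta})$,
$$\sum_r\|(P_{r,S^*}-P_{r,S^-})w_r\|^2\le5\theta|D|\ln M.$$
The signal part of $(P_{r,S^*}-P_{r,S^-})y_r$ is $P^\perp_{r,S^-}\sum_{j\in D}\sqrt{W_{r\mathsf c(j)}}\,g_{rj}\beta_j^\top$. Taking singletons in (3) gives $\|\beta_j\|^2\ge2R'/L$. By (E1), and because the columns of $W$ have average $1$, the squared norms of the signal parts sum to at least
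$$(1-\kappa)\,n\sum_{j\in D}\|\beta_j\|^2\ge(1-\kappa-o(1))(2+8\epsilon)|D|\ln M.$$
For $\theta$ and $\kappa$ small in terms of $\epsilon$, the triangle inequality gives
$$\Delta(S^-,S^*)\ge(2+6\epsilon)|D|\ln M. \tag{20}$$

*3) Combining the bounds.* Let $v_j=P^\perp_{r,S^-}g_{rj}/\sqrt{M_R}$. The $v_j$ with $j\in F$ span the range of $P_{r,S}-P_{r,S^-}$, and those with $j\in D$ span the range of $P_{r,S^*}-P_{r,S^-}$. By (E1), the sum of these two projections is at most
$$\frac1{1-\kappa}\sum_{j\in F\cup D}v_jv_j^\top\preceq\frac{1+\kappa}{1-\kappa}(P_{r,S^+}-P_{r,S^-}).$$
Thus $\Delta(S^-,S^+)\ge(1-2\kappa)[\Delta(S^-,S)+\Delta(S^-,S^*)]$. On the other hand,
$$\Delta(S^-,S^+)=\Delta(S^-,S)+\Delta(S,S^+)=\Delta(S^-,S^*)+\Delta(S^*,S^+).$$
Adding these two expressions yields
$$\Delta(S^*,S^+)+\Delta(S,S^+)\ge(1-4\kappa)\big[\Delta(S^-,S)+\Delta(S^-,S^*)\big].$$
Insert (17)–(20). Up to factors that tend to $1$ as $\kappa,\eta\to0$, the result is
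$$(2+\epsilon)|F|+(2+4\epsilon)|D|\ge(2+2\epsilon)|F|+(2+6\epsilon)|D|.$$
For small $\kappa$ and $\eta$, each coefficient on the right exceeds the corresponding one on the left. Hence $F=D=\emptyset$. ∎

## V. Comparison with other designs

In this section, a fixed list of $L$ non-zero vectors is placed at uniformly random distinct positions of $\beta$. The decoder may know the list and $\Sigma$, and may use unlimited computation. It outputs a set $\widehat S$ of at most $2L$ indices. Theorem 1 applies in this setting, since it holds for every placement.

**Theorem 2.** Fix $d$ and $0<R'<R$, and let $V=V_{R'}$. In the large system limit at rate $R$, the following hold for every list and every decoder.

1. Let $A$ be any design that satisfies (2) and is independent of the positions and the noise. Then
$$\mathbb E|V\setminus\widehat S|\ge(1-R'/R)|V|-o(L).$$
If $\mathcal C(\beta)<R'$, then also $\mathbb P(\widehat S\ne S^*)\ge1-R'/R-o(1)$.
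2. Let $A$ have i.i.d. $\mathcal N(0,1)$ entries. For each $\eta>0$ there is $c_0>0$ such that
$$\mathbb P\big(|\widehat S\cap V|\ge\eta L\big)\le e^{-c_0n}.$$

**Remark 5.** Suppose some design and decoder miss only $o(L)$ entries at rate $R_1$. Part 1 gives $|V_{R'}|=o(L)$ for every $R'<R_1$. By Theorem 1, for any $R<R'<R_1$, the coupled design with parameters $(R,R')$ then makes $o(L)$ errors at rate $R$. For $L=N^{o(1)}$, the two theorems show that $\mathcal C(\beta)$ is the threshold for exact recovery, both in polynomial time and without a time limit.

**Remark 6.** Part 1 adapts the multiple-access converse of [2]. Part 2 extends the "nothing" half of the all-or-nothing phenomenon [5] to arbitrary amplitudes at fixed rate. Its first-moment calculation is of the kind used for multiple-access resolvability [23].

*Proof.* Generate the positions in two steps. First split $[N]$ uniformly at random into $L$ labelled sections of size $M$. Then place the $i$th vector of the list uniformly in section $i$.

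Reveal to the decoder the sections and all positions outside the core, and subtract the revealed entries from $y$ to obtain $y'$. We identify $V$ with its set of section labels, which is deterministic. Given the side information, the unknown positions $z=(z_i)_{i\in V}$ are uniform over $M^{|V|}$ possibilities.

1) Condition on $A$ alone, and fix one of its rows. Two entries of that row at distinct random positions have a common variance $v$ and covariance $-v/(N-1)$, where $v$ is at most the mean square of the row. The corresponding row of $y'$ therefore has covariance at most $\Sigma+\frac N{N-1}vX(V)$.

Let $J$ be the mutual information between $z$ and $y'$, given $A$ and the side information. Conditioning reduces entropy, Gaussians maximize it, and $\ln\det$ is concave. With (2), these facts give
$$J\le\frac n2\ln\det\Big(I+\frac N{N-1}\Sigma^{-1}X(V)\Big)\le\frac N{N-1}\,n\,\mathcal I(V).$$
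Comparing $V$ with $\emptyset$ in Definition 2 shows that $\mathcal I(V)\le R'|V|/L$. Hence
$$J\le(R'/R+o(1))\,|V|\ln M. \tag{21}$$

Given $\widehat S$, we can describe $z$ by stating which elements of $\widehat S$ occur in it and then listing the missed positions. So
$$|V|\ln M-J\le2L\ln2+\mathbb E|V\setminus\widehat S|\,\ln M,$$
and the first claim follows from (21). If $\mathcal C(\beta)<R'$, then $V\ne\emptyset$. The second claim then follows from (21) and Fano's inequality.

2) For $T\subseteq V$, let $p_T$ be the density of $y'$ given only the true columns of $A$ in the sections $T$. It is Gaussian, with independent rows of covariance $\Sigma+X(V\setminus T)$. Let $\pi$ be the posterior law of the positions, and let $\pi_T$ be the mass it gives to the vectors $z'$ that agree with $z$ exactly on $T$:
$$\pi_T=\frac{M^{-|V|}\sum_{z'}p(y'\mid A,z')}{p(y'\mid A)}.$$
Put $t=\eta(R-R')/6$. Each of the following three statements fails with probability exponentially small in $n$.

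- The numerator is at most $e^{tn}M^{-|T|}p_T(y')$. Given $z$, the true columns and the noise, each summand has mean $p_T(y')$, because $z'$ uses independent columns outside $T$. Markov's inequality then applies.
- The denominator is at least $e^{-tn}p_\emptyset(y')$. The set of outputs violating this has probability at most $e^{-tn}$ under $p(\cdot\mid A)$.
- We have $\ln[p_T(y')/p_\emptyset(y')]\le n[\mathcal I(V)-\mathcal I(V\setminus T)]+tn$. The left side equals the first term on the right plus half the difference of two $\chi^2_{nd}$ variables, so (8) applies.

As $2^L=e^{o(n)}$, the statements hold for all $T$ at once, except with exponentially small probability. Comparing $V$ with $V\setminus T$ in Definition 2 gives $\mathcal I(V)-\mathcal I(V\setminus T)\le R'|T|/L$. Consequently,
$$\sum_{|T|\ge\eta L}\pi_T\le2^L\exp\big(3tn-\eta(R-R')n+o(n)\big)\le e^{-2tn}. \tag{22}$$

Call a set of positions *unlikely* if the $\pi$-probability that $z'$ contains it is at most $e^{-2tn}$. This property is determined by the decoder's data. The output $\widehat S$ has at most $2^{2L}$ subsets, so the true $z$ contains an unlikely subset of $\widehat S$ with probability at most $2^{2L}e^{-2tn}$. But if (22) holds and $\widehat S$ contains at least $\eta L$ true core positions, then those positions form an unlikely set. This proves part 2. ∎

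**Remark 7 (power allocation is not universal).** For SPARCs, power allocation and coupling both reach capacity, and [1] compares them by simulation. With unknown amplitudes, they differ in the rates they achieve.

Take $d=\Sigma=1$ and a fixed single-row base matrix that is not constant, so that $W_{1c}<1$ for some $c$. Choose $a$ with $2R<a<2R/W_{1c}$, and choose $q\in(0,1)$ so small that $\ln(1+aq)>2Rq$. Give $\lfloor qL\rfloor$ entries the value $\sqrt{a/L}$ and the others the value $e^{2R}$. By (3), $\mathcal C(\beta)$ exceeds $R$ by a fixed margin. The coupled design with that margin therefore misses $o(L)$ entries.

Under the power allocation, each weak entry has label $c$ with probability $1/L_C$. Given this label and all other positions, its position is uniform over about $N/L_C$ columns. The output carries at most
$$\frac n2\ln\Big(1+\frac{aW_{1c}}L\Big)\le\Big(\frac{aW_{1c}}{2R}+o(1)\Big)\ln M$$
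nats about it. By Fano's inequality for lists of size $2L$, the entry is then missed with probability at least $1-aW_{1c}/(2R)-o(1)$. Every decoder thus misses a positive fraction of the support in expectation.

The only remaining single-row base matrix is the constant one. It gives the i.i.d. design, whose state evolution stalls below capacity for equal amplitudes.
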